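# Clustering from Noisy Binary Feedback with a Bounded Number of Answers per Item

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Ariu, Ok, Proutiere and Yun, items are clustered from noisy answers to $L$ binary questions, and each item has its own unknown hardness. Their guarantees require the number of answers per item to grow. We ask what can be learned when each question is asked a fixed number $\tau$ of times per item and only the number of items grows. We find an explicit threshold $K^*$, of order $(\tau+1)^L/(L+\tau\sqrt L)$. Generically, the answer profiles of $K$ clusters can be estimated at the parametric rate if $K\le K^*-L+1$, and are not identifiable if $K>K^*$. With two questions the threshold is exactly $\tau\ge K-1+\sqrt K$, and a spectral algorithm attains it. In contrast, no value of $\tau$ suffices to identify the cluster sizes or to attain the Bayes clustering error on every model. We determine the exponential rate at which these two residual errors decrease with $\tau$. The rate per answer depends only on the hardest admissible item.

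## 1 Introduction

Crowdsourced data sets usually contain very many items and few answers about each. A collection of a million bird images may come with a handful of questions, each answered three or five times per image. Some images will then be misclassified whatever the algorithm. One may still hope that the size of the collection reveals how each species tends to be described, how common it is, and which classification rule is best.

When all items are equally hard, this hope is justified by the theory of latent class models. Ariu, Ok, Proutiere and Yun [1] give each item its own hardness. Their algorithm removes the hardness by normalizing the item's vector of empirical answers, which works only when every item receives many answers. This paper determines what can be learned without that assumption.

### 1.1 Problem setting and feedback model

There are $n$ items, $K\ge2$ clusters and $L\ge2$ questions. Item $i$ has a cluster $\sigma(i)$ and a hardness $h_i$, and cluster $k$ has answer probabilities $p_k\in[0,1]^L$. Put $\theta_i=2h_i-1$ and $r_k=2p_k-1$. As in [1], answers are independent given these parameters. An answer $X_{i\ell s}\in\{\pm1\}$ to question $\ell$ about item $i$ has mean $\theta_i r_{\sigma(i)\ell}$.

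Under uniform selection with $T$ users and lists of $w$ items, each question is asked $\tau=Tw/(nL)$ times per item. We keep the integer $\tau\ge1$ fixed and let $n\to\infty$. Each item thus receives $D=\tau L$ answers.

**Assumptions.** We assume $\theta_i\in[h_*,1]$ and $0<\|r_k\|\le\bar r$, where $h_*,\bar r\in(0,1)$ and $\|\cdot\|$ is the maximum norm. The learner knows $K$, $h_*$ and $\bar r$.

In [1] the pairs $(\sigma(i),\theta_i)$ are arbitrary. We draw them independently from an arbitrary unknown law, as is usual for incidental parameters [11]. Let $\nu_k=\mathbb P(\sigma(i)=k,\ \theta_i\in\cdot)$. Its total mass $\alpha_k>0$ is the *size* of cluster $k$. A *model* is a pair $\mathcal M=(r,\nu)$.

The scale of $r_k$ can be traded against hardness. The quantity to estimate is therefore the *profile* $\tilde r_k=r_k/\|r_k\|$, which is the cluster center used in [1].

**Moments and levels.** The joint law of an item's answers and cluster is
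$$
P(x,k)=2^{-D}\int\prod_{\ell\le L}\prod_{s\le\tau}(1+\theta r_{k\ell}x_{\ell s})\,d\nu_k(\theta).\tag{1}
$$
Let $c_{kd}=\int\theta^d\,d\nu_k$. For $a\in\{0,\dots,\tau\}^L$, write $|a|=\sum_\ell a_\ell$ and $z^a=\prod_\ell z_\ell^{a_\ell}$. Then
$$
m_a:=\mathbb E\prod_{\ell}\prod_{s\le a_\ell}X_{i\ell s}=\sum_{k=1}^K c_{k,|a|}\,r_k^a.\tag{2}
$$
By (1), two models give the same law of answers if and only if they have the same moments (2). We call such models *equivalent*.

*Level* $d$ is the set $A_d$ of vectors $a$ with $|a|=d$. Its cardinality $N_d$ is the coefficient of $t^d$ in $(1+t+\dots+t^\tau)^L$. We write $\psi_d(z)=(z^a)_{a\in A_d}$.

**Objectives.** The profiles are *identifiable* at $\mathcal M$ if every equivalent model has the same set of profiles. They are *locally identifiable* if this holds for the equivalent models whose profiles are close enough to those of $\mathcal M$.

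A statement holds for *generic* models if it holds whenever $(r,(c_{kd})_{k\le K,\,1\le d\le D})$ avoids the zeros of some nonzero polynomial. The attainable values of this vector have nonempty interior, as the proof of Theorem 1 shows.

The error rate $\varepsilon^\pi_n(\mathcal M)$ of an algorithm $\pi$ is its expected fraction of misclassified items under the best relabeling of clusters. Its benchmark is the Bayes error
$$\varepsilon^B(\mathcal M)=1-\sum_x\max_kP(x,k).$$
Estimation errors are also understood up to relabeling.

### 1.2 Main contributions

Let $K^*$ be the unique positive solution of $\sum_d(N_d-K^*)_+=(L-1)K^*$. Equivalently,
$$
K^*=\max_{\mathcal J\subseteq\{0,\dots,D\}}\ \frac{\sum_{d\in\mathcal J}N_d}{|\mathcal J|+L-1}.\tag{3}
$$
The reason for this definition is visible in (2). Each level carries $K$ unknown weights, so only $(N_d-K)_+$ of its equations constrain the $K(L-1)$ parameters of the profiles. We also set
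$$
\beta=\frac{1-\sqrt{h_*}}{1+\sqrt{h_*}}.
$$

**Fundamental limits.** If $K>K^*$, a generic model with enough distinct hardness values is equivalent to a continuum of models with different profiles (Theorem 1). For every $\tau$, even with $r$ known, the sizes can be ambiguous by an amount of order $\beta^D$. With two clusters, every algorithm exceeds the Bayes error by order $\beta^D/\tau$ on some model (Theorem 2).

**Algorithms.** Moment matching estimates generic profiles at rate $n^{-1/2}$ whenever $K\le K^*-L+1$ (Theorem 3). This holds for all $\tau$ and $L$. It leaves at most $L-1$ values of $K$ undecided, while $K^*$ is exponential in $L$. The same method reduces both residual errors to $\beta^{D(1-o(1))}$, so $\beta$ is the exact rate (Theorem 4).

We also give a spectral algorithm that works for every hardness law (Theorem 5). The value of $\tau$ it needs is optimal for $L=2$, and asymptotically optimal as $K\to\infty$ for each fixed $L$.

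**Example 1.** Suppose two questions are each asked five times per image. If all images are known to be equally hard, eleven generic species can be identified [14]. With unknown hardness, four can be identified and five cannot.

## 2 Related work

The guarantees of [1] assume $T=\omega(n)$. Khetan and Oh [10] treat item difficulty with one question and two classes, so there are no profiles to learn. Lyu, Chen and Gu [13] study latent class models with individual degree parameters when the number of questions grows at least linearly in $n$. With random degrees, their moments also have the form (2).

Without hardness, the model is a mixture of product distributions. Allman, Matias and Rhodes [3] proved generic identifiability for such mixtures using Kruskal's theorem. Massarenti and Mella [14, Theorem 1.8] obtain it for all $K<\lfloor(\tau+1)^L/(L+1)\rfloor$, which essentially matches the parameter count. Unknown hardness changes that count, because some levels lose all their information.

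Equation (2) is a simultaneous Waring decomposition [4] in which only monomials with exponents at most $\tau$ are observed. For $L=2$ and generic weights, its uniqueness belongs to the classical theory of rational normal scrolls [7]. In more variables, Comon, Qi and Usevich [8] derive uniqueness for the untruncated problem from uniqueness in a single degree. A single level identifies at most $\max_dN_d/L$ generic clusters, which is below $K^*$ by a factor of order $\min(L,\tau\sqrt L)$. Our proof combines the levels.

Several tools come from earlier work.

- Lemma 1 adapts the stationarity argument of Ådlandsvik [2] and of Blomenhofer and Casarotti [5]. For $\tau=1$ it is essentially a case of their result.
- The degeneration that separates the levels is in the spirit of Draisma [9]. We pass from local to global uniqueness by a theorem of [14].
- Algorithm 2 uses Prony's shift structure and simultaneous diagonalization [12].
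- Chebyshev moment matching is a standard technique for mixtures [16, 18]. In particular, Wu and Yang [18] use extrapolation to zero to estimate support sizes.

## 3 Information-theoretical limits

Both theorems in this section also apply to adaptive strategies that ask each question at most $\tau$ times per item. Such strategies can be simulated from uniformly collected answers.

### 3.1 Cluster profiles

**Theorem 1.** *Let $K>K^*$. A generic model in which every $\nu_k$ has at least $D+1$ support points is equivalent to a continuum of models with the same sizes and pairwise different sets of profiles.*

We first compare $K^*$ with the threshold $(\tau+1)^L/(L+1)$ for equally hard items. The following is proved in Appendix A.

**Proposition 1.** *Up to absolute constant factors, $K^*$ equals $(\tau+1)^L/(L+\tau\sqrt L)$. If $L\to\infty$ and $\tau=o(\sqrt L)$, then $K^*\sim(\tau+1)^L/L$.*

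Thus unknown hardness costs asymptotically nothing when there are many questions and few repetitions. When $L$ is fixed, $K^*$ has order $\tau^{L-1}$, so it costs as much as losing one question.

*Proof of Theorem 1.* Let $E_d(r)$ be the $N_d\times K$ matrix with columns $\psi_d(r_k)$. Each maximal minor is a signed sum of distinct monomials. Hence $E_d(r)$ has rank $\min(N_d,K)$ for generic $r$. We may also assume that the profiles are distinct and that $0<|r_{k\ell}|<\bar r$.

Let $\mathcal J=\{d:N_d>K\}$, and hold each $r_{kL}$ fixed. Consider the polynomial map
$$
\big((r_{k\ell})_{k,\ \ell<L},\ (c_{kd})_{k,\ d\in\mathcal J}\big)\longmapsto(m_a)_{|a|\in\mathcal J}.
$$
Its domain has dimension $K(|\mathcal J|+L-1)$, which exceeds $\sum_{d\in\mathcal J}N_d$ by (3). At a generic point its rank is maximal, hence locally constant. The fiber through that point is therefore locally a manifold of positive dimension.

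Let $(r',c')$ range over a small neighborhood in this fiber. For $d\in\mathcal J$ the matrix $E_d(r')$ is injective, so $r'$ determines $c'$. Distinct points thus have distinct $r'$. Since the last coordinates are fixed, they have distinct sets of profiles.

For $d\notin\mathcal J$ with $d\ge1$, the matrix $E_d(r')$ is surjective. We can therefore match level $d$ with weights $c'_{kd}$ that tend to $c_{kd}$ as $r'\to r$. Set $c'_{k0}=c_{k0}$.

It remains to realize these weights by measures. By the support assumption, the matrix $(\int\theta^{i+j}d\nu_k)_{0\le i,j\le D}$ is invertible. So there is a polynomial $f_k$ of degree at most $D$ with
$$\int\theta^df_k\,d\nu_k=c'_{kd}-c_{kd}\qquad(0\le d\le D),$$
and $f_k\to0$ as $c'\to c$. In a small enough neighborhood, $d\nu'_k=(1+f_k)\,d\nu_k$ is a positive measure, and $(r',\nu')$ is equivalent to $\mathcal M$. ∎

### 3.2 Cluster sizes and clustering error

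**Theorem 2.** *Let $\tau\ge1$.*

*(i) For every $r$ there are two equivalent models with matrix $r$ such that all sizes equal $1/K$ in the first, and $\alpha_1=(1+\beta^D)/K$ in the second.*

*(ii) For $K=2$ there are equivalent models $\mathcal M^+$ and $\mathcal M^-$, with the same $r$, such that every algorithm $\pi$ satisfies*
$$
\liminf_{n\to\infty}\ \max_{\pm}\ \big(\varepsilon_n^\pi(\mathcal M^\pm)-\varepsilon^B(\mathcal M^\pm)\big)\ \ge\ \frac{h_*\bar r}{8(\tau+1)}\,\beta^D.
$$

Items with $\theta=0$ could be moved between clusters without detection. The assumption $\theta\ge h_*$ excludes them, but the proof imitates them by a signed measure on $[h_*,1]$.

*Proof of Theorem 2.* Let $t_0,\dots,t_D$ be the extremal points of the Chebyshev polynomial of degree $D$, transported to $[h_*,1]$. Lagrange interpolation gives a signed measure $\lambda$ on these points with $\int f\,d\lambda=f(0)$ whenever $\deg f\le D$.

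The weights of $\lambda$ alternate in sign, because $0$ lies outside the interval. Taking $f$ to be the transported Chebyshev polynomial shows that their absolute values sum to
$$
\Lambda=\tfrac12(\beta^D+\beta^{-D})\le\beta^{-D}.
$$
Here we used $(1+h_*)/(1-h_*)=(\beta+\beta^{-1})/2$.

Let $\mathcal M^0$ have $\nu_k=|\lambda|/(K\Lambda)$ for all $k$. For $0<\delta\le\beta^D/K$, obtain $\mathcal M^\pm$ by adding $\pm\delta\lambda$ to $\nu_1$ and $\mp\delta\lambda$ to $\nu_2$. These measures are nonnegative. By (1), $P(x,1)$ changes by $\pm\delta2^{-D}$ and $P(x,2)$ by the opposite amount. The three models are therefore equivalent. Taking $\delta=\beta^D/K$ proves (i).

For (ii), let $r_1=\bar r(1,\frac12,\dots,\frac12)$, and obtain $r_2$ by exchanging the first two coordinates. Take $\delta=h_*\bar r\beta^D/8$. Let $g(x)=P(x,1)-P(x,2)$ under $\mathcal M^0$. Under $\mathcal M^\pm$ this difference is $g^\pm=g\pm2\delta2^{-D}$. We have
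$$
\|g\|_1\ge\sum_xg(x)x_{11}\ge h_*\bar r/4\ge2\delta.\tag{4}
$$
Moreover, $g(x)=0$ whenever the first two questions receive equally many positive answers. By Cauchy–Schwarz, such $x$ form a fraction at least $1/(\tau+1)$ of $\{\pm1\}^D$. The identity $|u|+|v|=\max(|u+v|,|u-v|)$ then gives
$$
\|g^+\|_1+\|g^-\|_1\ge2\|g\|_1+\frac{4\delta}{\tau+1}.\tag{5}
$$

Code the true and estimated labels as $s_i,\hat s_i\in\{\pm1\}$. The misclassified fraction is $\frac12(1-|n^{-1}\sum_i s_i\hat s_i|)$. Let $\phi(x)\in[-1,1]$ be the average of $\hat s_i$ over the items with answers $x$, or zero if there are none. The law of $\phi$ is the same under both models.

Given the answers and the algorithm's randomness, the $s_i$ are independent with means $g^\pm(X_i)/\sum_kP(X_i,k)$. By the law of large numbers,
$$
\varepsilon^\pi_n(\mathcal M^\pm)-\varepsilon^B(\mathcal M^\pm)=\tfrac12\big(\|g^\pm\|_1-\mathbb E|\langle\phi,g^\pm\rangle|\big)+o(1).
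$$
By (4),
$$|\langle\phi,g^+\rangle|+|\langle\phi,g^-\rangle|\le\max(2\|g\|_1,4\delta)=2\|g\|_1.$$
With (5), the two excess errors sum to at least $2\delta/(\tau+1)-o(1)$. This proves (ii). ∎

## 4 Algorithms

Both algorithms start from the empirical moments $\hat m_a=n^{-1}\sum_i\prod_\ell\prod_{s\le a_\ell}X_{i\ell s}$.

### 4.1 Cluster profiles

> **Algorithm 1 (moment matching).**
> 1. Choose $\hat{\mathcal M}$ minimizing $\max_a|m_a(\hat{\mathcal M})-\hat m_a|$. Allow zero rows and zero sizes, so that the search set is compact.
> 2. Output the profiles and sizes of $\hat{\mathcal M}$.
> 3. Assign item $i$ to a cluster maximizing $\hat P(X_i,k)$, where $\hat P$ is given by (1) for $\hat{\mathcal M}$.

**Theorem 3.** *(i) If $K\le K^*-L+2$, then for every $\nu$ and almost every $r$ the profiles are locally identifiable.*

*(ii) If $K\le K^*-L+1$, then for generic models the profiles are identifiable, and Algorithm 1 estimates them with error $O_{\mathbb P}(n^{-1/2})$.*

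The proof makes each level responsible for some of the profiles. A level responsible for $j$ profiles needs $K$ equations for its weights and $(L-1)j$ more for those profiles. Two lemmas, proved in Appendices B and C, show that the work can be divided in this way.

For $1\le d\le D-1$ and $z\in(\mathbb C\setminus\{0\})^L$, let
$$
V_d(z)=\{(\langle v,a\rangle z^a)_{a\in A_d}:v\in\mathbb C^L\}.
$$
The permutations of a nonconstant vector with nonzero sum span $\mathbb C^L$. Hence $A_d$ spans $\mathbb C^L$ and $\dim V_d(z)=L$. Taking $v=\mathbf 1/d$ shows that $\psi_d(z)\in V_d(z)$.

**Lemma 1.** *Suppose that*
$$
j\le1\quad\text{or}\quad(j-1)L+\tbinom L2<N_d.\tag{6}
$$
*Then the sum $V_d(z_1)+\dots+V_d(z_j)$ is direct for generic $z_1,\dots,z_j$.*

**Lemma 2.** *Let $K_0=\lfloor K^*\rfloor-L+2$, and suppose $K_0\ge2$. There are integers $j_d\ge0$ with sum $K_0$ such that every positive $j_d$ satisfies (6) and*
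$$
K_0+(L-1)j_d\le N_d.\tag{7}
$$
*Moreover, the set $\mathcal J=\{d:N_d\ge K_0\}$ contains two consecutive integers.*

*Proof of Theorem 3.* Take $K_0$, $(j_d)$ and $\mathcal J$ from Lemma 2. Note that $0,D\notin\mathcal J$. Put $\Psi(z,\gamma)=(\gamma_{|a|}z^a)_{|a|\in\mathcal J}$. The moments on these levels are $\sum_k\Psi(r_k,c_k)$.

*Step 1. The Jacobian has full column rank.* Consider $K_0$ clusters with arbitrary positive weights $c_{kd}$. Differentiate with respect to $c_{kd}$ for $d\in\mathcal J$, and with respect to $\log|r_{k\ell}|$ for $\ell<L$. The columns of the Jacobian are of two types:
$$
\psi_d(r_k)\ \text{ placed on level }d,\qquad\text{and}\qquad(c_{k,|a|}\,a_\ell\,r_k^a)_{|a|\in\mathcal J}.
$$

Assign each cluster $k$ a level $d_k$, using level $d$ exactly $j_d$ times. Substitute $r_k=t^{-2d_k}z_k$ with $t>0$. Multiply the rows of level $d$ by $t^{d^2}$, and the second-type columns of cluster $k$ by $t^{d_k^2}$. Rescale the first-type columns to $\psi_d(z_k)$. On level $d$, the second-type entries become
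$$
t^{(d-d_k)^2}c_{kd}\,a_\ell\,z_k^a.
$$

As $t\to0$, the matrix converges to a block diagonal one. Block $d$ consists of a basis of $V_d(z_k)$ for each of its $j_d$ clusters, and of $\psi_d(z_k)$ for the other $K_0-j_d$ clusters.

For generic $z$, the first $Lj_d$ of these columns are independent by Lemma 1. The vectors $\psi_d(z)$ span $\mathbb C^{A_d}$, so each further generic one increases the rank until it reaches $N_d$. By (7) and the definition of $\mathcal J$, the block has at most $N_d$ columns. Every block therefore has full column rank.

The same then holds for the whole matrix at small $t$. So some maximal minor of the Jacobian is a nonzero polynomial in $r$. Deleting columns gives the same conclusion for any smaller number of clusters.

*Step 2. Local identifiability.* Use the coordinates $z_k=r_k/r_{kL}$ and $\gamma_{kd}=c_{kd}r_{kL}^d$. By Step 1, for almost every $r$ the map $(z,\gamma)\mapsto\sum_k\Psi(z_k,\gamma_k)$ is an immersion at the true parameters. It is therefore locally injective, with a Lipschitz inverse on its local image.

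For $d\in\mathcal J$ the vectors $\psi_d(z_k)$ are independent. Hence an equivalent model with nearby profiles also has nearby $\gamma$. This proves (i).

*Step 3. Global identifiability.* We use the following result [14, Theorem 1.5].

> Let $Y\subset\mathbb P^N$ be an irreducible complex variety of dimension $q$, contained in no hyperplane. Suppose that $(K+1)q+K\le N$, that the $(K+1)$-th secant variety of $Y$ has dimension $(K+1)q+K$, and that the Gauss map of $Y$ is generically finite. Then a general point of the $K$-th secant variety lies on a unique $(K-1)$-plane spanned by $K$ points of $Y$.

Let $Y$ be the projective closure of the image of $\Psi$. It is irreducible, of dimension $q=|\mathcal J|+L-2$. It lies in no hyperplane, since the coordinates of $\Psi$ are distinct monomials. As $K+1\le K_0$, Step 1 gives both the inequality and the required secant dimension.

For the Gauss map, normalize $z_L=1$. The affine tangent space at a general point $\Psi(z,\gamma)$ consists of the vectors
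$$
\big(z^a(\mu_{|a|}+\gamma_{|a|}\langle v,a\rangle)\big)_a,\qquad\mu\in\mathbb C^{\mathcal J},\quad v\in\mathbb C^L,\quad v_L=0.
$$
Since $A_d$ spans $\mathbb C^L$, for given $z$ the restriction of such a vector to level $d$ determines $\mu_d$ and $\gamma_dv$. In particular, if it vanishes on one level, then $v=0$.

Because $|\mathcal J|\ge2$, the tangent vectors supported on level $d$ are thus exactly the multiples of $\psi_d(z)$. They determine $z$, since each $z_\ell/z_L$ is a ratio of two entries. A tangent vector with $v\ne0$ then determines $\gamma$ up to a common factor. The Gauss map is therefore injective on a dense open set, and the quoted result applies.

Since $K\le N-q$, the span of $K$ general points of $Y$ contains no other point of $Y$ (the trisecant lemma, see [6]). Let $\hat Y$ be the affine cone over $Y$. The sum map on the irreducible variety $\hat Y^K$ is generically finite, so a general sum has no preimage in any given proper closed subset. It follows that a general sum of $K$ elements of $\hat Y$ determines its summands up to order.

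For generic $\mathcal M$, every equivalent model therefore satisfies $\Psi(r'_k,c'_k)=\Psi(r_k,c_k)$ after relabeling. This holds even if zero rows or sizes are allowed. Ratios of entries give $r'_k=\lambda_kr_k$ for some real $\lambda_k$. For an odd $d\in\mathcal J$, the identity $c'_{kd}\lambda_k^d=c_{kd}$ gives $\lambda_k>0$. So the profiles agree.

*Step 4. Rate.* The moments of $\hat{\mathcal M}$ are within $2\max_a|\hat m_a-m_a|=O_{\mathbb P}(n^{-1/2})$ of the true ones. By compactness and Step 3, its summands converge to the true summands after relabeling. Hence $(\hat z,\hat\gamma)\to(z,\gamma)$, and the Lipschitz inverse of Step 2 gives the rate. The sign of $\hat r_{kL}$ is that of $\hat\gamma_{kd}$ for odd $d$, so it is eventually correct. ∎

### 4.2 Cluster sizes and clustering error

The value of $h_*$ depends on the scale chosen for the rows. In this subsection we fix the scale by requiring $\|r_k\|=\bar r$, both in the true model and in the search set of Algorithm 1. Any model can be written in this way, with a smaller $h_*$ if necessary.

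**Theorem 4.** *Suppose that $r$ has no zero entry and no two proportional rows. Then, for every $\nu$, Algorithm 1 satisfies*
$$
\limsup_{n\to\infty}\Big(\varepsilon_n^\pi-\varepsilon^B\Big)\le\beta^{D(1-o(1))},\qquad
\limsup_{n\to\infty}\ \mathbb E\max_k|\hat\alpha_k-\alpha_k|\le\beta^{D(1-o(1))}.
$$
*Here $o(1)\to0$ as $\tau\to\infty$, at a speed depending only on $K$, $L$ and $h_*$.*

The models of Theorem 2 can be taken to satisfy these assumptions. The exponent is therefore optimal for the sizes at every such $r$. For the excess error it is optimal in the worst case over two-cluster models.

For small $h_*$, the exponent per answer is about $2\sqrt{h_*}$. By comparison, the misclassification exponent of an item with $\theta_i=h_*$ is $O(h_*^2)$ [1, Theorem 1 and Proposition 1].

*Proof of Theorem 4.* Let $\tau\ge2K-1$, and let $\mathcal M'$ be an element of the search set equivalent to $\mathcal M$.

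*Step 1. The rows agree.* Suppose that no $r'_j$ is a positive multiple of $r_k$. Choose a product $f$ of $2K-1$ linear forms that is positive at $r_k$ and vanishes at every row of $r$ or $r'$ not proportional to $r_k$. All its monomials belong to $A_{2K-1}$. By (2),
$$
\sum_jc_{j,2K-1}f(r_j)=\sum_jc'_{j,2K-1}f(r'_j).
$$
The left side is positive. The right side is nonpositive because $f$ is odd. This contradiction and the normalization give $r'=r$ after relabeling.

*Step 2. Most weights agree.* Put $D'=L(\tau-K+1)$. Take a product of $K-1$ linear forms that vanishes at every row except $r_k$. Multiply it by any monomial whose exponents are at most $\tau-K+1$. Applying (2) as above gives $c_{kd}=c'_{kd}$ for $K-1\le d\le K-1+D'$.

*Step 3. The remaining weights are close.* By Step 2, for every $d$,
$$
|c_{kd}-c'_{kd}|\le2\inf_{\deg f\le D'}\ \sup_{h_*\le\theta\le1}|\theta^{d-K+1}-f(\theta)|.\tag{8}
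$$
We use Bernstein's theorem [17, Theorem 8.2]. For $R>1$, consider the ellipse
$$\Big\{\tfrac{1+h_*}2+\tfrac{1-h_*}4(\zeta+\zeta^{-1}):|\zeta|=R\Big\}.$$
A function analytic and bounded by $B$ inside it is within $2BR^{-D'}/(R-1)$ of a polynomial of degree at most $D'$ on $[h_*,1]$.

If $d<K-1$, take any $R<1/\beta$. The origin then lies outside the ellipse, so (8) is $O(R^{-D'})$.

If $d>K-1+D'$, the power in (8) is at most $D'+LK$. Since $(1-h_*)/4<\beta$, for a large fixed $R$ the ellipse lies in the disc of radius $\beta R$. So (8) is $O(\beta^{D'})$.

All these values of $d$ are within $LK$ of $0$ or $D$. Expanding (1) therefore gives
$$
\sum_{x,k}|P(x,k)-P'(x,k)|\le\sum_{k,d}\binom Dd|c_{kd}-c'_{kd}|\le\beta^{D(1-o(1))}.\tag{9}
$$

*Step 4. Conclusion.* Almost surely, every limit point of $\hat{\mathcal M}$ is equivalent to $\mathcal M$. After relabeling, (9) thus bounds the upper limit of $\sum_{x,k}|P(x,k)-\hat P(x,k)|$. This proves the claim on sizes.

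If $\hat k(x)$ maximizes $\hat P(x,\cdot)$, then
$$
\max_kP(x,k)-P(x,\hat k(x))\le\sum_k|P(x,k)-\hat P(x,k)|.
$$
The empirical law of $(X_i,\sigma(i))$ converges to $P$. Summing over $x$ and taking expectations proves the claim on the error rate. ∎

### 4.3 A spectral algorithm

Algorithm 1 solves a nonconvex problem. The next algorithm needs only one pass through the data and linear algebra on $L$ matrices of size $K\times K$.

Let $\tau_0$ be the least integer for which some level of $\{0,\dots,\tau_0\}^L$ has at least $K$ elements. Let $\mathcal A$ consist of $K$ elements of such a level, and let $d_0$ be their common sum. Let $\mathcal B$ consist of $K$ elements of $\{0,\dots,\lceil K^{1/L}\rceil-1\}^L$, including $0$ and the unit vector $e_L$.

> **Algorithm 2 (spectral estimation of the profiles).**
> 1. For each $\ell$, form $H_\ell=(\hat m_{a+b+e_\ell})_{a\in\mathcal A,\,b\in\mathcal B}$.
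> 2. Compute a matrix $W$ of eigenvectors of $H_1H_L^{-1}$, and set $z_{k\ell}=(W^{-1}H_\ell H_L^{-1}W)_{kk}$.
> 3. Form $Z=(z_k^a)_{a\in\mathcal A,\,k\le K}$ and $Q=Z^{-1}H_L$.
> 4. Output $\operatorname{sign}(Q_{k,e_L}/Q_{k,0})\,z_k/\|z_k\|$ for each $k$.
>
> If a step is undefined over the reals, the output is arbitrary.

**Theorem 5.** *Let $\tau\ge\tau_0+\lceil K^{1/L}\rceil$. For every $\nu$ and almost every $r$, there is $C>0$ such that, for all small enough $\epsilon$, Algorithm 2 estimates every profile within $\epsilon$ with probability at least $1-2LK^2e^{-Cn\epsilon^2}$.*

**Corollary 1.** *Consider generic models in which every $\nu_k$ has infinite support.*

*(i) For $L=2$, the profiles are identifiable if and only if $\tau\ge K-1+\sqrt K$. Algorithm 2 succeeds throughout this range.*

*(ii) For fixed $L$ and $K\to\infty$, the least $\tau$ giving identifiability is $(1+o(1))\tau_0$. Algorithm 2 succeeds with $(1+o(1))\tau_0$ repetitions.*

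*Proof of Theorem 5.* The condition on $\tau$ makes every moment in Step 1 available. Suppose first that these moments are exact. By (2),
$$
H_\ell=F\operatorname{diag}(r_{1\ell},\dots,r_{K\ell})\,G^\top,\qquad F_{ak}=r_k^a,\quad G_{bk}=c_{k,d_0+|b|+1}\,r_k^b.
$$
The weights can be placed in $G$ because all elements of $\mathcal A$ lie on one level.

Both $\det F$ and $\det G$ are sums of distinct monomials in $r$ with nonzero coefficients. So for almost every $r$, both matrices are invertible, all $r_{kL}$ are nonzero, and the ratios $r_{k1}/r_{kL}$ are distinct. Then
$$H_\ell H_L^{-1}=F\operatorname{diag}(r_{k\ell}/r_{kL})F^{-1},$$
and Step 2 returns $z_k=r_k/r_{kL}$. Next, $Q_{kb}=r_{kL}^{d_0+1}G_{bk}$, so
$$
Q_{k,e_L}/Q_{k,0}=r_{kL}\,c_{k,d_0+2}/c_{k,d_0+1}.
$$
This ratio has the sign of $r_{kL}$, and the output is exact.

The eigenvalues are real and simple, and the inverted matrices are nonsingular. The output is therefore a Lipschitz function of the moments near their true values. Hoeffding's inequality, applied to at most $LK^2$ moments, completes the proof. ∎

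*Proof of Corollary 1.* For $L=2$ the level sizes are $1,2,\dots,\tau+1,\dots,2,1$. Hence $\sum_d(N_d-K)_+=(\tau+1-K)_+^2$, and $K>K^*$ exactly when $\tau<K-1+\sqrt K$. Also $\tau_0=K-1$. Theorems 1 and 5 give (i).

In general, $\tau<\tau_0$ implies $K>\max_dN_d\ge K^*$. A level of $\{0,\dots,\tau_0\}^L$ has at most $(\tau_0+1)^{L-1}$ elements, so $\tau_0+1\ge K^{1/(L-1)}$. Thus $\lceil K^{1/L}\rceil=o(\tau_0)$, which gives (ii). ∎

## 5 Numerical values

The table evaluates the bounds for generic models. The last column is the threshold for equally hard items.

| $L$ | $\tau$ | Identifiable | Not identifiable | $(\tau+1)^L/(L+1)$ |
|---|---|---|---|---|
| 2 | 5 | $K\le4$ | $K\ge5$ | 12 |
| 2 | 19 | $K\le16$ | $K\ge17$ | 133.3 |
| 4 | 3 | $K\le20$ | $K\ge24$ | 51.2 |
| 10 | 1 | $K\le56$ | $K\ge66$ | 93.1 |
| 20 | 1 | $K\le35880$ | $K\ge35900$ | 49932.2 |

## 6 Conclusion

With a bounded number of answers per item, the profiles can be learned up to an explicit number of clusters. The sizes and the Bayes error can in general be reached only up to a residual error, whose exponent is set by $h_*$.

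Three points remain open. For $L\ge3$, up to $L-1$ values of $K$ are undecided. Near the threshold, for $L\ge3$ and nongeneric hardness laws (such as one law shared by all clusters), we prove only local identifiability. Finally, we have no efficient algorithm approaching $K^*$ when $\tau$ is small and $L$ is large.

## References

1. K. Ariu, J. Ok, A. Proutiere, S.-Y. Yun. Optimal clustering from noisy binary feedback. arXiv:1910.06002.
2. B. Ådlandsvik. Joins and higher secant varieties. *Math. Scand.* 61, 1987.
3. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 2009.
4. E. Angelini, F. Galuppi, M. Mella, G. Ottaviani. On the number of Waring decompositions for a generic polynomial vector. arXiv:1601.01869.
5. A. Taveira Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties, arXiv:2312.12335; and On defectivity of joins, reducible secants and Fröberg's conjecture, arXiv:2509.10443.
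6. L. Chiantini, C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.* 354, 2002.
7. C. Ciliberto, F. Russo. Varieties with minimal secant degree and linear systems of maximal dimension on surfaces. *Adv. Math.* 200, 2006.
8. P. Comon, Y. Qi, K. Usevich. Identifiability of an X-rank decomposition of polynomial maps. arXiv:1603.01566.
9. J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 2008.
10. A. Khetan, S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. *NeurIPS*, 2016.
11. J. Kiefer, J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 1956.
12. S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* 14, 1993.
13. Z. Lyu, L. Chen, Y. Gu. Degree-heterogeneous latent class analysis for high-dimensional discrete data. arXiv:2402.18745.
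14. A. Massarenti, M. Mella. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.
15. L. Mattner, B. Roos. Maximal probabilities of convolution powers of discrete uniform distributions. *Statist. Probab. Lett.* 78, 2008.
16. K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
17. L. N. Trefethen. *Approximation Theory and Approximation Practice.* SIAM, 2013.
18. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

## Appendix A. Proof of Proposition 1

The numbers $N_d/(\tau+1)^L$ form the law of a sum of $L$ independent uniform variables on $\{0,\dots,\tau\}$. Its variance is $s^2=L\tau(\tau+2)/12$. For $u>1$, take $\mathcal J=\{d:|d-D/2|\le us\}$ in (3). Chebyshev's inequality gives
$$
K^*\ge\frac{(1-u^{-2})(\tau+1)^L}{2us+L}.
$$
In the other direction, (3) gives $K^*\le(\tau+1)^L/L$ and $K^*\le\max_dN_d$. By [15], $\max_dN_d\le C(\tau+1)^{L-1}/\sqrt L$ for an absolute constant $C$.

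Taking $u=2$ proves the first claim. If $\tau=o(\sqrt L)$, then $s=o(L)$, and taking $u=\sqrt{L/s}$ proves the second. ∎

## Appendix B. Proof of Lemma 1

For $\mathbf z=(z_1,\dots,z_i)$, write $S(\mathbf z)=V_d(z_1)+\dots+V_d(z_i)$. Let $\kappa_i$ be the generic dimension of $V_d(\mathbf 1)\cap S(\mathbf z)$. This sequence is nondecreasing, and $\kappa_0=0$.

For $t\in(\mathbb C\setminus\{0\})^L$, the matrix $\operatorname{diag}(t^a)$ maps $V_d(z)$ onto $V_d(tz)$, where $tz$ is the coordinatewise product. So adding a generic $(i+1)$-th space increases the dimension by $L-\kappa_i$. The spaces together span $\mathbb C^{A_d}$, hence
$$
N_d=\sum_{i\ge0}(L-\kappa_i).\tag{10}
$$

We claim that $0<\kappa_i=\kappa_{i+1}$ implies $\kappa_i=L$. Under this hypothesis, take $i+1$ generic spaces. The intersection of $V_d(\mathbf 1)$ with the sum of any $i$ of them equals its intersection with the sum of all of them. Replacing points one at a time shows that $V_d(\mathbf 1)\cap S(\mathbf z)$ is the same for all generic $i$-tuples $\mathbf z$.

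Thus there is $v\ne0$ such that $(\langle v,a\rangle)_a\in S(\mathbf z)$ for all $\mathbf z$ in a dense Zariski open set. After shrinking this set, we may assume that it is invariant under permutations of the $L$ coordinates. Fix $\mathbf z$ in it.

For $t$ near $\mathbf 1$, the tuple $t^{-1}\mathbf z$ also lies in the set. Hence $(t^a\langle v,a\rangle)_a\in S(\mathbf z)$. The monomials $t^a$ are linearly independent, so $S(\mathbf z)$ contains the unit vector indexed by each $a$ with $\langle v,a\rangle\ne0$. The same holds for every permutation of $v$.

The permutations of a nonconstant $a\in A_d$ span $\mathbb C^L$, so this covers every nonconstant $a$. At most one element of $A_d$ is constant, and $\psi_d(z_1)\in S(\mathbf z)$ has a nonzero entry there. Hence $S(\mathbf z)=\mathbb C^{A_d}$, which proves the claim.

If the sum of $j$ generic spaces is not direct, then $j\ge2$ and $\kappa_{j-1}\ge1$. By the claim, the sequence increases strictly from that index until it reaches $L$. Then (10) gives
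$$N_d\le(j-1)L+(L-1)+\dots+1,$$
contradicting (6). ∎

## Appendix C. Proof of Lemma 2

Send $a\in A_d$ to $a+e_1$ if $a_1<\tau$, and to $a-e_1$ otherwise. This map is injective, so
$$
N_d\le N_{d-1}+N_{d+1}.\tag{11}
$$

**The case $K_0\ge(L-1)^2$.** Put $B=\binom{L-1}2$ and $u_d=\lfloor(N_d-K_0)_+/(L-1)\rfloor$. Every positive $j\le u_d$ satisfies (7). If also $j\le K_0-B$, it satisfies (6), because
$$
(j-1)L+\tbinom L2=(L-1)j+j+B-1<(L-1)j+K_0\le N_d.
$$
Furthermore,
$$
u_d\ge\frac{(N_d-K_0-L+2)_+}{L-1}\ge\frac{(N_d-K^*)_+}{L-1},
$$
so $\sum_du_d\ge K^*\ge K_0$. If $B=0$, or if every $u_d\le K_0-B$, then any integers $0\le j_d\le u_d$ with sum $K_0$ will do.

Otherwise $L\ge3$, and some $d$ has $u_d\ge K_0-B+1$. Then $N_d\ge K_0+(L-1)(K_0-B+1)$. By (11),
$$
u_{d-1}+u_{d+1}\ge\frac{N_d-2K_0-2(L-2)}{L-1}>K_0\frac{L-2}{L-1}-B-1\ge B-1.
$$
Set $j_d=K_0-B$, and divide the remaining $B$ between the two neighboring levels. This is admissible because $B\le K_0-B$.

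**The remaining cases.** The first case applies when $K^*\ge L^2-L-1$. Using all levels in (3) gives $K^*\ge(\tau+1)^{L-1}/L$. This covers:

- $L=2$;
- $\tau\ge3$;
- $\tau=2$ with $L\ge6$;
- $\tau=1$ with $L\ge12$.

The first case also applies to $(\tau,L)=(2,5)$ and $(1,11)$, where $K^*$ equals $201/9$ and $1914/16$. For $\tau=1$ and $L=3,4,5$ we have $K_0<2$. The other pairs are listed below, and (6) and (7) can be checked directly in each row.

| $(\tau,L)$ | $K^*$ | $K_0$ | $N_d$ on the levels used | $j_d$ |
|---|---|---|---|---|
| (2, 3) | 19/5 | 2 | 6, 7 | 1, 1 |
| (2, 4) | 71/8 | 6 | 16, 19, 16 | 2, 2, 2 |
| (1, 6) | 50/8 | 2 | 15, 20 | 1, 1 |
| (1, 7) | 112/10 | 6 | 21, 35, 35, 21 | 1, 2, 2, 1 |
| (1, 8) | 238/12 | 13 | 56, 70, 56 | 4, 5, 4 |
| (1, 9) | 492/14 | 28 | 84, 126, 126, 84 | 4, 10, 10, 4 |
| (1, 10) | 912/14 | 57 | 120, 210, 252, 210, 120 | 5, 15, 17, 15, 5 |

**Consecutive levels.** The sequence $(N_d)$ is a convolution of log-concave sequences, hence unimodal. So $\mathcal J$ is an interval. If two of the $j_d$ are positive, it contains two consecutive integers. Otherwise one $j_d$ equals $K_0$, and (7) gives $N_d\ge2K_0$. By (11), a neighbor of $d$ then belongs to $\mathcal J$. ∎
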